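# Competitive Online Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

We study a Markov decision process (MDP) with known dynamics in which the agent pays for each action and may also wait where it is, at a cost set by an adversary. The benchmark is the best strategy that knows all future costs, rather than the best stationary policy. Suppose that the actions mix in time $\tau$ and the process starts in a stationary distribution. We show that the optimal competitive ratio over $T$ rounds is $\Theta(\tau\log|A|\log^2T)$, with no dependence on the number of states, once $T$ exceeds a fixed polynomial in $\tau\log|A|$. In a communicating MDP the diameter can replace $T$. The same algorithm pays only $1+\delta$ times the waiting cost of any strategy, plus a multiple of that strategy's number of actions. This gives square-root regret against nonstationary strategies.

*Key words:* Markov decision process; competitive analysis; metrical task systems; dynamic regret

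## 1. Introduction.

Even-Dar, Kakade, and Mansour [12] introduced online MDPs, in which the dynamics are fixed and an adversary chooses the rewards. Their main theorem bounds the regret in terms of the mixing time and the logarithm of the number of actions. The number of states, which is usually enormous, does not appear.

Their first motivating examples were paging, the $k$-server problem, and metrical task systems. In these problems the best stationary policy is a weak benchmark, because a good solution must keep changing its configuration as the requests change. The accepted benchmark is the offline optimum, which knows the whole request sequence. The theory of metrical task systems handles that benchmark, but it assumes deterministic moves and its bounds grow with the number of states.

This paper asks whether the two guarantees can be had together. Can an agent in a stochastic environment compete with the offline optimum, with a ratio that does not depend on the number of states? We show that it can, and we determine the best ratio up to a constant factor. Theorem 5.1 gives an algorithm with ratio
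$$O(\tau\log|A|\log^2T),$$
and Theorem 6.1 gives a matching lower bound. If the MDP has diameter $D$, the ratio is $O(\tau\log|A|\log^2D)$ over arbitrarily long horizons, and this too is tight. With a different tuning, the algorithm has regret of order $\sqrt{\tau(M+\tau)T}$, up to logarithmic factors, against every strategy that knows the future costs and takes $M$ actions in expectation (Corollary 5.1).

### 1.1. Our model: Motivation.

We use the structure proposed in [12, §1.1]. Some actions change the state at a known price. One further action, *wait*, leaves the state unchanged and incurs the adversary's cost. A policy that always waits does not mix, so the regret theorem of [12] does not cover this structure. We impose the mixing assumption on the paid actions only. An example is a system that is reconfigured by local operations, each of which occasionally fails and resets it, while the cost of running each configuration changes arbitrarily.

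Random transitions change the geometry of the problem. Suppose that an action draws a fresh state uniformly at random. Reaching a prescribed state costs $|S|$ actions in expectation, whereas reaching a prescribed half of the states costs two. The price of moving is therefore not determined by distances between states. Treating the states as experts with switching cost $D$ ignores this and gives a ratio of order $D\log|S|$.

Our algorithm splits its distribution over states into logarithmically many parts. Part $k$ must be obtainable with about $2^k$ short runs of the process, and it learns at a rate proportional to $2^{-k}$. All parts are then equally cheap to maintain. The main step of the analysis shows that every offline strategy can be split in the same way.

### 1.2. Related work.

Regret against stationary policies under mixing assumptions was studied further by Yu et al. [17], Neu et al. [15], and Cardoso et al. [8]. Chandrasekaran and Tewari [9] and Dai et al. [11] treated communicating MDPs, with bounds polynomial in the diameter and the number of states. Zhao et al. [18] allow the comparator policy to change and bound the regret by its path length. Their infinite-horizon result assumes that all policies mix, which excludes waiting. None of these works bounds the ratio to the offline optimum.

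Borodin et al. [3] showed that the deterministic competitive ratio of a metrical task system is $2|S|-1$. Bartal et al. [1] gave the first polylogarithmic randomized ratio for general metrics. The worst case is now known to be $\Theta(\log^2|S|)$ (Bubeck et al. [4, 5]). These results concern deterministic moves with symmetric costs, and they neither imply ours nor follow from them. Algorithms for chasing convex functions (Sellke [16]) have ratios linear in the dimension, which here is $|S|$. Coester and Tudose [10] study the complementary problem, with deterministic moves and Markovian requests.

Several of our tools have earlier sources. Blum and Burch [2] and Buchbinder et al. [7] connected expert algorithms to task systems, and separate guarantees for service and movement are central in [5]. Multiple learning rates within one entropic update appear in Bubeck et al. [6]. Our lower bound on the weights extends the sharing idea of Herbster and Warmuth [13]. The new ingredients are the caps defined by the dynamics, the decomposition of the comparator in Lemma 4.4, the tracking inequality of Lemma 4.3, and the construction in §6.

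## 2. The model.

The MDP has a finite state space $S$, a finite action set $A$ with $|A|\ge2$, known transition laws $P_{s,a}$, and an initial distribution $d_1$. An adversary fixes cost functions $\ell_1,\dots,\ell_T\colon S\to[0,1]$ in advance.

In round $t$ the agent performs any finite number of actions, possibly none. It pays 1 for each and observes each outcome. It then *waits* in its current state $y_t$, pays $\ell_t(y_t)$, and observes $\ell_t$.

A *strategy* may use private randomness and may depend on the entire cost sequence. It cannot foresee transitions: given the whole past, action $a$ in state $s$ leads to a state with law $P_{s,a}$. We write $M$ for a strategy's expected number of actions and $W=\mathrm E\sum_t\ell_t(y_t)$ for its expected waiting cost. The offline optimum is
$$\mathrm{OPT}=\inf\,(W+M),$$
where the infimum is over all strategies. An *online algorithm* is a strategy whose behavior in round $t$ depends on the costs only through $\ell_1,\dots,\ell_{t-1}$. The MDP has *diameter* at most $D$ if every state can be reached from every other with at most $D$ actions in expectation.

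Our upper bounds also hold in the protocol of [12], in which every action takes one time step. There, waiting has reward $1-\ell_t(s)$ and every other action has reward 0. A strategy in that protocol is a strategy in ours with waiting cost at most $W+M$. Conversely, an online algorithm for our model can be run with a delay. It performs its pending actions one per step, processes the rounds it has missed, and waits only when it is up to date. This does not increase its cost.

Measures on $S$ are row vectors and $\|\cdot\|$ is the $l_1$ norm. Inequalities, maxima, exponentials, and logarithms of vectors are coordinatewise. The positive and negative parts of $v$ are $v^+$ and $v^-$. All constants hidden in $O(\cdot)$ and $\Omega(\cdot)$ are absolute.

### 2.1. Mixing time.

Let $P^a$ be the transition matrix of action $a$. We assume that there is $\tau\ge1$ such that, for all actions $a$ and distributions $d,d'$,
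$$\|dP^a-d'P^a\|\le e^{-1/\tau}\|d-d'\|.\tag{1}$$
In [12] this inequality is assumed for every stationary policy. We need it only for constant policies.

The matrix $\bar P=|A|^{-1}\sum_aP^a$ also satisfies (1), so it has a unique stationary distribution $\nu$. Since $P^a\le|A|\bar P$, no action leaves the support $S_0$ of $\nu$.

**Lemma 2.1.** *Consider any strategy and a stopping time in its run. There is a second strategy, its* shadow, *that starts at that time from an independent state with law $\nu$ and performs the same actions in the same rounds. Once the two meet, they stay together. Given the past, the probability that they perform $n$ actions and are still apart is at most $e^{-n/\tau}$.*

*Proof.* By (1), the laws $P_{s,a}$ and $P_{s',a}$ have a coupling that agrees with probability at least $1-e^{-1/\tau}$, and always agrees when $s=s'$. After each transition of the first strategy, draw the shadow's transition from the conditional law under this coupling. Given the joint past, each of the two transitions has the correct law. □

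## 3. Moving between distributions.

Our algorithm chooses a sequence of distributions over states. This section shows how to follow such a sequence.

A *flow* is a vector $q\in\mathbb R_+^{S\times A}$. Its net effect is $\partial q=\sum_{s,a}q(s,a)(P_{s,a}-\mathbf 1_s)$. Suppose that a strategy starts with law $d$ and stops with law $d'$ after finitely many actions in expectation. Then its expected action counts form a flow $q$ with $d'=d+\partial q$. The converse is a standard fact about stopping rules (cf. Lovász and Winkler [14]).

**Lemma 3.1.** *Let $d,d'\ge0$ satisfy $d'=d+\partial q$. Consider the rule that, in state $s$, stops or takes action $a$ with probabilities proportional to $d'(s)$ and $q(s,a)$, and stops if these all vanish. Started from any measure $\hat d\le d$, it uses at most $\|q\|$ actions in expectation, and its stopping measure is at most $d'$.*

*Proof.* Let $Q$ be the substochastic transition matrix of the rule, and let $v(s)=d'(s)+\sum_aq(s,a)$. The hypothesis says that $v=d+vQ$. Hence the expected numbers of visits satisfy $\sum_n\hat dQ^n\le v$. Multiplying by the action and stopping probabilities gives both claims. □

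Fix $\epsilon\in(0,1)$ and let $H=\lceil\tau\ln(1/\epsilon)\rceil$. For a vector $v$ with sum zero, define
$$\Psi(v)=\min\{\|q\|+\|e^+\|/\epsilon:\ v=\partial q+e,\ q\ge0\}.$$
This is the cost of producing the change $v$ when errors are charged at rate $1/\epsilon$. It is subadditive and positively homogeneous. For every measure $f\ge0$ and distribution $\rho$,
$$\Psi(f\bar P-f)\le\|f\|,\qquad\Psi(\nu-\rho)\le H+1.\tag{2}$$
The first bound uses one uniformly random action. The second uses $H$ of them, together with $\|\rho\bar P^H-\nu\|\le2\epsilon$.

**Lemma 3.2.** *Suppose that $T\le1/\epsilon$ or that the diameter is at most $1/\epsilon$. Let $x_0,x_1,\dots$ be distributions such that $x_t$ is determined by $\ell_1,\dots,\ell_t$, and put $x_{-1}=d_1$. Then some online algorithm has expected cost at most*
$$\sum_{t=1}^T\big(\Psi(x_{t-1}-x_{t-2})+\langle x_{t-1},\ell_t\rangle\big).$$

*Proof.* In round $t$, write $x_{t-1}-x_{t-2}=\partial q+e$ optimally. Note that $\|e^+\|=\|e^-\|$.

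Suppose first that the diameter is at most $1/\epsilon$. The vector $e$ is a nonnegative combination of vectors $\mathbf 1_{s'}-\mathbf 1_s$ with total weight $\|e^+\|$. Hence $e=\partial q'$ for a flow with $\|q'\|\le\|e^+\|/\epsilon$. Apply Lemma 3.1 to $q+q'$.

Suppose now that $T\le1/\epsilon$. We allow the agent to *retire*, after which it never acts again. We maintain that the state measure of the unretired agent, when it waits in round $t$, is at most $x_{t-1}$. Apply Lemma 3.1 with $d=x_{t-2}+e^+$ and $d'=x_{t-1}+e^-$. On stopping in $s$, retire with probability $e^-(s)/d'(s)$. This preserves the invariant. Retirement in this round has probability at most $\|e^-\|$, and a retired agent pays at most $T\le1/\epsilon$ in total. □

## 4. Competitive MDP: Idealized setting.

In the idealized setting, the algorithm sees $\ell_t$, chooses a distribution $x_t$, and pays only $\langle x_t,\ell_t\rangle$. Section 5 accounts for the cost of moving and removes the lookahead.

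The algorithm has two parameters, $\theta\in(0,1/20]$ and an integer $B\ge2$. Set
$$\epsilon=\frac\theta B,\quad H=\lceil\tau\ln(1/\epsilon)\rceil,\quad K=\lceil\log_2B\rceil,\quad\eta=\frac{\theta}{32H(K+1)},\quad\eta_k=2^{-k}\eta,$$
where $k=0,\dots,K$ indexes the *scales*. Let $R=\sum_{n\ge0}\theta^n\bar P^n=(I-\theta\bar P)^{-1}$, and define
$$\mathcal U=\{\nu+\partial q:\ q\ge0,\ \|q\|\le2H,\ \nu+\partial q\ge0\},$$
$$\mathcal C_k=\{z\ge0:\ z\le(2^{k+1}u+\epsilon\nu)R\text{ for some }u\in\mathcal U\}.$$
Thus $\mathcal U$ consists of the distributions reachable from $\nu$ with at most $2H$ actions in expectation. Both sets are polytopes of measures supported on $S_0$, and all vectors in the algorithm are indexed by $S_0$.

**Algorithm 1.** `MDP-Scales`$(\theta,B)$

Set $x_0^0=\nu$, $x_0^k=0$ for $k\ge1$, $z_0^k=(x_0^k+\epsilon\nu)R$, and $x_0=\nu$.

For $t=1,2,\dots$, define the following for each $\lambda\ge0$ and each scale $k$:

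1. *Reweight:* $\tilde z(s)=z_{t-1}^k(s)\exp\big(\eta_k(\lambda-\ell_t(s))\big)$.
2. *Cap:* $z'$ minimizes $\sum_s\big(z(s)\ln(z(s)/\tilde z(s))-z(s)\big)$ over $z\in\mathcal C_k$.
3. *Share:* $z^k$ is the solution of $z=\max\{z',\ \theta z\bar P+\epsilon\nu\}$.
4. *Allocate:* $x^k=z^k-\theta z^k\bar P-\epsilon\nu$.

Choose $\lambda=\lambda_t\ge0$ so that $\sum_k\|x^k\|=1$. Call the resulting vectors $z_t^k$ and $x_t^k$, and output $x_t=\sum_kx_t^k$.

Each round is a one-dimensional search over $\lambda$. Each step of the search solves $K+1$ convex programs with $O(|S||A|)$ variables and constraints, and finds the fixed points of $K+1$ contractions. We assume that these computations are exact.

Call a strategy *warm* on an interval of rounds if it performs at least $H$ actions before it first waits. Its initial distribution may be arbitrary.

**Theorem 4.1.** *Partition the rounds into intervals. On each interval take a warm strategy with at most $BH/2$ actions in expectation. Let $W$ and $M$ be the total expected waiting cost and number of actions of these strategies. Then*
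$$\sum_{t=1}^T\big(\langle x_t,\ell_t\rangle+\theta\lambda_t\big)\le(1+10\theta)W+\frac{270\ln(|A|/\theta)}{\eta}\,M.$$

The terms $\theta\lambda_t$ will pay for movement in §5. The proof uses four lemmas. With $\tilde z$ and $z'$ taken at $\lambda=\lambda_t$, define
$$h_t^k=\ln\frac{\tilde z}{z'},\qquad g_t^k=\eta_k\lambda_t+\ln\frac{z_{t-1}^k}{z_t^k},\qquad\Pi_t=\sum_k\frac{\langle z_t^k,h_t^k\rangle}{\eta_k}.$$
All these quantities are deterministic once the cost sequence is fixed.

**Lemma 4.1.** *The algorithm is well defined, and for all $t\ge1$ and $k$:*

*(a) $z_t^k\in\mathcal C_k$, and $\sum_k\|z_t^k\|=\sum_k\|z_0^k\|\le1+3\theta$;*

*(b) $h_t^k\ge0$, and $\langle v,h_t^k\rangle\le\langle z_t^k,h_t^k\rangle$ for all $v\in\mathcal C_k$;*

*(c) $0\le g_t^k\le\eta_k\ell_t+h_t^k$, and the second inequality is an equality at every state where $x_t^k>0$ or $h_t^k>0$.*

*Proof.* The objective in step 2 is strictly convex and has slope $-\infty$ at zero, and $\mathcal C_k$ contains a positive vector. Hence $z'$ is unique, positive, and continuous in $\lambda$. Since $\mathcal C_k$ is closed under decreasing coordinates, $z'\le\tilde z$, so $h=\ln(\tilde z/z')\ge0$. First-order optimality gives
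$$\langle v-z',h\rangle\le0\quad\text{for all }v\in\mathcal C_k.\tag{3}$$

The map in step 3 is monotone and is a $\theta$-contraction in $l_1$. So $z^k$ is unique and continuous in $z'$. Moreover, $z^k\le v$ for every $v$ with $v\ge z'$ and $v\ge\theta v\bar P+\epsilon\nu$. One such $v$ is $e^{\eta_k\lambda}z_{t-1}^k$. Another is any vector $(2^{k+1}u+\epsilon\nu)R$ that dominates $z'$. Therefore
$$z^k\le e^{\eta_k\lambda}z_{t-1}^k\qquad\text{and}\qquad z^k\in\mathcal C_k.\tag{4}$$

We have $x^k\ge0$ and $\|x^k\|=(1-\theta)\|z^k\|-\epsilon$. At $\lambda=0$, (4) gives $\sum_k\|x^k\|\le1$. The objective in step 2 depends on $\lambda$ only through the term $-\eta_k\lambda\|z\|$. As $\lambda\to\infty$, therefore, $\|z'\|$ tends to its maximum over $\mathcal C_k$, and $\|x^k\|\to2^{k+1}$. By continuity, $\lambda_t$ exists. Since $K+1\le B$,
$$\sum_k\|z_t^k\|=\frac{1+(K+1)\epsilon}{1-\theta}\le\frac{1+\theta}{1-\theta}\le1+3\theta,$$
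and the same identity holds at $t=0$. This proves (a).

Take $v=z_t^k\ge z'$ in (3). It follows that $z_t^k=z'$ wherever $h>0$, and then (3) gives (b).

Finally, $g_t^k=\eta_k\ell_t+h_t^k-\ln(z_t^k/z')$, and $g_t^k\ge0$ by (4). Step 3 gives $z_t^k=z'$ wherever $x_t^k>0$. This proves (c). □

The next lemma bounds the algorithm's cost by the multipliers $\lambda_t$.

**Lemma 4.2.** $\ \sum_t\big(\langle x_t,\ell_t\rangle+\Pi_t\big)\le(1+3\theta)\sum_t\lambda_t+2/\eta$.

*Proof.* By Lemma 4.1(c), the bound $x_t^k\le z_t^k$, and the inequality $\ln w\le w-1$,
$$\eta_k\langle x_t^k,\ell_t\rangle+\langle z_t^k,h_t^k\rangle\le\langle z_t^k,g_t^k\rangle\le\eta_k\lambda_t\|z_t^k\|+\|z_{t-1}^k\|-\|z_t^k\|.$$
Divide by $\eta_k$ and sum over $t$ and $k$. The telescoping terms are at most $\|x_0^k\|/((1-\theta)\eta_k)$, and this vanishes for $k\ge1$. □

It remains to bound $\sum_t\lambda_t$ by the cost of the comparator. The usual argument follows the logarithm of the weight of the comparator's state and loses $\ln|S|$ at each move. The next lemma loses only $O(\ln(|A|/\theta))$ per move, because the comparator does not choose the outcomes of its actions. Put
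$$\Phi=6H\ln(|A|/\theta).$$

**Lemma 4.3.** *Fix a scale $k$, an index $b\ge0$, and a strategy that starts from $\nu$ and performs at most $2H$ actions in all. Let $y_t$ be the state in which it waits in round $t$, and define*
$$X(r,t)=\sum_{i=r+1}^t\big(\eta_k\lambda_i-(1+\theta)g_i^k(y_i)\big),\qquad Y=\max_{b\le r\le t\le T}\Big\{X(r,t)-\theta\eta_k\sum_{i=b+1}^t\lambda_i\Big\}.$$
*Then $\mathrm E(Y-\Phi)^+\le\epsilon$.*

*Proof.* We first fix $r$ and bound $\mathrm E\,e^{X(r,t)}$. For $t\ge r$ let
$$\zeta_t=z_t^k\exp\Big(-\eta_k\sum_{i=r+1}^t\lambda_i\Big),\qquad\Gamma_t=\prod_{i=r+1}^t\Big(\frac{\zeta_i(y_i)}{\zeta_{i-1}(y_i)}\Big)^{1+\theta}.$$
Since $\ln(\zeta_{t-1}/\zeta_t)=g_t^k\ge0$, both sequences are nonincreasing. Step 3 of the algorithm gives $\theta\zeta_t\bar P\le\zeta_t$ and $\zeta_r\ge\epsilon\nu$.

Let $s_n$ be the state after $n$ actions. Let $t_n$ be the larger of $r$ and the number of rounds completed before the $n$th action. Put $t_0=r$, and put $t_n=\infty$ if there is no $n$th action. Thus the strategy waits in $s_n$ during the rounds $t_n<t\le t_{n+1}$. With $\beta=2|A|/\theta^2$, we claim that for all $n$, $s$, and $r\le t\le T$,
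$$\mathrm E\big[\Gamma_{\max\{t,t_n\}};\ t_n<\infty,\ s_n=s,\ t_{n+1}\ge t\big]\le\beta^n\zeta_t(s)/\epsilon.\tag{5}$$
On the event in (5),
$$\Gamma_{\max\{t,t_n\}}=\Gamma_{t_n}\min\{1,\zeta_t(s)/\zeta_{t_n}(s)\}^{1+\theta}.\tag{6}$$
For $n=0$, the left side of (5) is therefore at most $\nu(s)\zeta_t(s)/\zeta_r(s)\le\zeta_t(s)/\epsilon$.

Assume (5) for $n$. Both $t_{n+1}$ and $\Gamma_{t_{n+1}}$ are determined before the outcome of action $n+1$, and $P^a\le|A|\bar P$. Since $\Gamma$ is nonincreasing, for every $t$ we get
$$\mathrm E\big[\Gamma_{t_{n+1}};\ t\le t_{n+1}<\infty,\ s_{n+1}=s\big]\le\frac{|A|\beta^n}{\epsilon}(\zeta_t\bar P)(s)\le\frac{|A|\beta^n}{\theta\epsilon}\zeta_t(s).\tag{7}$$
Now fix $t$ and $s$. For $\xi\in(0,1)$, let $t(\xi)\le t$ be the first index $i\ge r$ with $\zeta_i(s)\le\xi^{-1/(1+\theta)}\zeta_t(s)$. By monotonicity of $\zeta$,
$$\min\{1,\zeta_t(s)/\zeta_{t_{n+1}}(s)\}^{1+\theta}=\int_0^1\mathbf 1[t_{n+1}\ge t(\xi)]\,d\xi.$$
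Use (6) for $n+1$, and apply (7) at the index $t(\xi)$. The left side of (5) for $n+1$ is then at most
$$\frac{|A|\beta^n}{\theta\epsilon}\zeta_t(s)\int_0^1\xi^{-1/(1+\theta)}d\xi=\frac{|A|\beta^n(1+\theta)}{\theta^2\epsilon}\zeta_t(s)\le\frac{\beta^{n+1}}\epsilon\zeta_t(s).$$
This proves (5).

Sum (5) over $s$ and over $n\le2H$. We obtain $\mathrm E\,\Gamma_t\le2\beta^{2H}\|\zeta_t\|/\epsilon$. Since $\|z_t^k\|\le2$, this gives
$$\mathrm E\,e^{X(r,t)}\le4\beta^{2H}/\epsilon.\tag{8}$$

To handle the maximum, assign each index $t\ge b$ to the cell numbered $\lfloor\eta_k\sum_{i=b+1}^t\lambda_i\rfloor$. The $i$th summand of $X$ is at most $\eta_k\lambda_i$. So $X(r,t)\le1$ when $r$ and $t$ share a cell. Otherwise $X(r,t)\le X(r',t')+2$, where $r'$ is the last index in the cell of $r$ and $t'$ is the first index in the cell of $t$. There are at most $j$ such pairs $(r',t')$ with $t'$ in cell $j$. By (8),
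$$\mathrm E\,e^Y\le e+\frac{4e^2\beta^{2H}}{\epsilon}\sum_{j\ge1}je^{-\theta j}\le e+\frac{30\beta^{2H}}{\theta^2\epsilon}\le\frac{\beta^{2H}}{\epsilon^4},$$
where the last step uses $\epsilon\le\theta/2\le1/40$. Also $\ln\beta\le2\ln(|A|/\theta)$ and $5\ln(1/\epsilon)\le5H\le2H\ln(|A|/\theta)$. Hence $\mathrm E(Y-\Phi)^+\le\mathrm E\,e^{Y-\Phi}\le\epsilon$. □

We now cut a long strategy into short pieces and assign them to scales.

**Lemma 4.4.** *Consider a warm strategy on an interval $\mathcal I$, with expected waiting cost $W$ and $M\le BH/2$ expected actions. Then*
$$(1-3\theta)\sum_{t\in\mathcal I}\lambda_t\le(1+\theta)\Big(W+\frac12\sum_{t\in\mathcal I}\Pi_t\Big)+\frac{22\Phi M}{H\eta}.$$

*Proof.* All rounds below lie in $\mathcal I$. Let $y_t$ be the state in which the strategy waits in round $t$, and let $N_t\ge H$ be the number of actions it has performed by then.

*Blocks.* For $j\ge0$, block $j$ *opens* just before action number $jH+1$, if that action is performed. Let $o_j$ be the round in which this happens. The block *owns* the interval of rounds
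$$I_j=\{t:\ (j+1)H\le N_t<(j+2)H\}.$$
These intervals partition $\mathcal I$. If $I_j\neq\emptyset$, call $[o_j,\max I_j]$ the *span* of block $j$. It is contained in $I_{j-1}\cup I_j$, where $I_{-1}=\emptyset$. Hence every round lies in at most two spans.

Let $\omega_t$ be the expected number of blocks that open in round $t$, and let $J=\sum_t\omega_t$. Since $\lceil N/H\rceil\le2N/H$ for $N\ge H$, we have $J\le2M/H\le B$.

When a block opens, start a shadow as in Lemma 2.1. Let it copy the next $2H$ actions, or all remaining actions if there are fewer, and then wait forever. The block *fails* if the two perform $H$ actions and are still apart. Given the history at the opening, this has probability at most $\epsilon$. If block $j$ does not fail, its shadow waits in $y_t$ in every round $t\in I_j$.

*Scales.* In round $t\ge o_j$, the *age* of block $j$ is $\omega_{o_j}+\dots+\omega_t$. Its *scale* is the least $k\ge0$ for which the age is at most $2^k$. Scales are nondecreasing in $t$, are at most $K$, and are determined when the block opens. Let $I_{j,k}$ be the interval of rounds in $I_j$ in which block $j$ has scale $k$, and define
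$$\mu_t^k(s)=\sum_j\Pr[t\in I_{j,k},\ \text{block }j\text{ does not fail},\ y_t=s].$$
The measure $\sum_k\mu_t^k$ is dominated by the law of $y_t$, and its mass is at least $1-\epsilon J\ge1-\theta$.

Given the history at a block's opening, the law of its shadow in round $t$ belongs to $\mathcal U$. By the definition of age, the expected number of blocks that have opened by round $t$ and have scale $k$ in that round is at most $2^k$. Since $\mathcal U$ is convex and compact, $\mu_t^k\le2^ku$ for some $u\in\mathcal U$. As $R\ge I$ entrywise, this gives $2\mu_t^k\in\mathcal C_k$. Parts (b) and (c) of Lemma 4.1 now yield
$$\sum_k\langle\mu_t^k,g_t^k\rangle/\eta_k\le\mathrm E\,\ell_t(y_t)+\Pi_t/2.$$
Consequently, the quantity
$$Z=\sum_{t,k}\Big(\lambda_t\|\mu_t^k\|-\frac{1+\theta}{\eta_k}\langle\mu_t^k,g_t^k\rangle\Big)$$
satisfies
$$Z\ge(1-\theta)\sum_t\lambda_t-(1+\theta)\Big(W+\frac12\sum_t\Pi_t\Big).\tag{9}$$

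*An upper bound on $Z$.* Condition on the history at the opening of block $j$. For each scale $k$ that the block attains, let $b_{j,k}+1$ be the first round in which it has that scale. Let $Y_{j,k}$ be the variable of Lemma 4.3 for its shadow, with $b=b_{j,k}$.

By the definition of $\mu_t^k$, $Z$ is the expectation of a sum over the pairs $(j,k)$ for which block $j$ does not fail and $I_{j,k}\ne\emptyset$. The term for such a pair is
$$\sum_{t\in I_{j,k}}\Big(\lambda_t-\frac{1+\theta}{\eta_k}g_t^k(y_t)\Big)\le\theta\sum_{t=b_{j,k}+1}^{\max I_{j,k}}\lambda_t+\frac{2^k\Phi}\eta+\frac{2^k(Y_{j,k}-\Phi)^+}\eta.$$
We sum the three terms on the right separately.

For fixed $j$, the ranges in the first term are disjoint parts of the span of block $j$. These terms therefore total at most $2\theta\sum_t\lambda_t$.

For fixed $j$, the sum of $2^k$ over nonempty $I_{j,k}$ is at most 2 plus four times the age at the end of the span. These final ages total at most $2J$, because each round lies in at most two spans. The second terms therefore total at most $10J\Phi/\eta$ in expectation.

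By Lemma 4.3, the third terms total at most $J2^{K+1}\epsilon/\eta\le J/\eta$ in expectation.

Hence $Z\le2\theta\sum_t\lambda_t+11J\Phi/\eta$. Combining this with (9) and $J\le2M/H$ proves the lemma. □

*Proof of Theorem 4.1.* Let $\Lambda=\sum_t\lambda_t$, $\Pi=\sum_t\Pi_t\ge0$, and $F=22\Phi M/(H\eta)=132\ln(|A|/\theta)M/\eta$. By Lemma 4.2, the left side of the theorem is at most $(1+4\theta)\Lambda-\Pi+2/\eta$. For $\theta\le1/20$,
$$\frac{(1+4\theta)(1+\theta)}{1-3\theta}\le1+10\theta\le2.$$
Summing Lemma 4.4 over the intervals therefore gives $(1+4\theta)\Lambda\le(1+10\theta)W+\Pi+2F$. The terms $\Pi$ cancel, and $2F+2/\eta\le270\ln(|A|/\theta)M/\eta$ because $M\ge1$. □

## 5. Competitive MDP: The general setting.

In the model of §2, `MDP-Scales` computes the same distributions $x_t$ and follows them as in Lemma 3.2. This takes one more linear program per round. Let $C$ be its expected total cost.

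**Theorem 5.1.** *Let $0<\delta\le1$ and $\theta=\delta/20$, and for $n\ge2$ put*
$$\kappa(n)=\frac\tau\delta\,\ln\frac{|A|}\delta\,\ln^2\frac n\delta.$$
*The following bounds hold for every cost sequence and every strategy, where $W$ is the strategy's expected waiting cost and $M$ its expected number of actions.*

*(a) If $T\ge2$ and $d_1$ is a stationary distribution of some policy over $A$, then with $B=4T$,*
$$C\le(1+\delta)W+O(\kappa(T))\big(M+\tau\ln(T/\delta)\big).$$

*(b) If the diameter is at most an integer $D\ge2$, then with $B=8D$, for every $T$ and $d_1$,*
$$C\le(1+\delta)W+O(\kappa(D))\big(M+D+\tau\ln(D/\delta)\big).$$

Taking $\delta=1$ in part (a) gives
$$C\le O(\tau\ln|A|\ln^2T)\,(\mathrm{OPT}+\tau\ln T).$$
Neither the number of states nor the diameter appears. Some assumption on the start or on communication is needed. Otherwise the first action could be an irrevocable choice between two transient states, in one of which the comparator then waits for free.

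### 5.1. The analysis.

We show that the distributions are cheap to follow.

**Lemma 5.1.** *For all $t\ge1$, $\ \Psi(x_t-x_{t-1})+\langle x_{t-1}-x_t,\ell_t\rangle\le\theta\lambda_t$.*

*Proof.* Let $f_+=\sum_k(z_t^k-z_{t-1}^k)^+$ and $f_-=\sum_k(z_t^k-z_{t-1}^k)^-$. By Lemma 4.1(a), $\|f_+\|=\|f_-\|$. By (4), there are $u_k\in\mathcal U$ with
$$(z_t^k-z_{t-1}^k)^+\le(1-e^{-\eta_k\lambda_t})z_t^k\le\eta_k\lambda_tz_t^k\le\eta\lambda_t(2u_k+\nu)R.$$
The factor $2^k$ in the cap has cancelled against the learning rate. The set $\mathcal U$ is convex and contains $\nu$, so summing over $k$ gives
$$f_+\le cw,\qquad\text{where }c=4(K+1)\eta\lambda_t=\frac{\theta\lambda_t}{8H}\ \text{ and }\ w=(1-\theta)uR$$
for some $u\in\mathcal U$. Note that $w$ is a distribution. If $c=0$, then $x_t=x_{t-1}$, so assume $c>0$.

For any distribution $\rho$,
$$w-\rho=(\nu-\rho)+(u-\nu)+\theta(uR\bar P-uR).$$
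By (2) and the definition of $\mathcal U$, it follows that $\Psi(w-\rho)\le3H+2$.

Step 4 of the algorithm gives
$$x_t-x_{t-1}=(f_+-f_-)(I-\theta\bar P)=v+\theta(f_-\bar P-f_-),$$
where $v=f_+-\theta f_+\bar P-(1-\theta)f_-$. The vector $v$ has sum zero and satisfies $v\le f_+\le cw$. Hence $\rho=w-v/c$ is a distribution and $v=c(w-\rho)$. Therefore
$$\Psi(x_t-x_{t-1})\le c(3H+2)+\theta\|f_-\|\le c(3H+3).$$
Finally, $\langle x_{t-1}-x_t,\ell_t\rangle\le\frac12\|x_t-x_{t-1}\|\le2c$, and $c(3H+5)\le8Hc=\theta\lambda_t$. □

*Proof of Theorem 5.1.* In both parts the hypothesis of Lemma 3.2 holds. That lemma, (2), and Lemma 5.1 give
$$C\le H+1+\sum_t\big(\langle x_t,\ell_t\rangle+\theta\lambda_t\big).$$
With $n=T$ in part (a) and $n=D$ in part (b), we have $H=O(\tau\ln(n/\delta))$ and $\ln(|A|/\theta)/\eta=O(\kappa(n))$. It remains to supply warm strategies for Theorem 4.1.

(a) Suppose that $M\le T$. Precede the given strategy by $H$ actions of the policy for which $d_1$ is stationary. The result is warm, has waiting cost $W$, and uses $M+H\le BH/2$ actions in expectation. Theorem 4.1 gives the claim. If $M>T$, apply this case to the strategy that never acts. Then $C\le2T+O(\kappa(T))H$, which is within the claimed bound.

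(b) Partition the rounds greedily into maximal intervals such that the given strategy performs at most $H+D$ expected actions in the interval, not counting the interval's first round. There are at most $1+M/(H+D)$ intervals.

On each interval, define a warm strategy as follows. It performs $H$ arbitrary actions. It then privately samples the history of the given strategy up to its wait in the interval's first round, travels to the sampled state, and continues as the given strategy would. This uses at most $2(H+D)\le BH/2$ actions in expectation.

These strategies have total waiting cost $W$ and at most $2(M+H+D)$ expected actions. Theorem 4.1 gives the claim. □

**Corollary 5.1.** *Under the hypothesis of part (a), fix $M_0\ge0$ and let $G=\tau\ln(|A|T)\ln^2T\,(M_0+\tau\ln T)$. With $\delta=\min\{1,\sqrt{G/T}\}$, every strategy with $M\le M_0$ satisfies*
$$C\le W+O\big(\sqrt{GT}+G\big).$$

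*Proof.* Since $\ln(1/\delta)=O(\ln T)$ and $W\le T$, Theorem 5.1(a) gives $C\le W+\delta T+O(G/\delta)$. □

## 6. A matching lower bound.

Our analysis pays $\tau\ln|A|\ln T$ for the choices that the comparator makes within a block, and a further factor of $\ln T$ for the scales. Both factors are necessary, and they multiply.

**Theorem 6.1.** *There is an absolute constant $T_0$ such that the following holds for all $\tau\ge1$, $|A|\ge2$, and $T\ge\max\{T_0,(\tau\ln|A|)^{30}\}$. There are an MDP of diameter at most $T$ in which (1) holds for every stationary policy, a number $V\ge\tau\ln T$, and a random sequence of $T$ cost functions, such that from every initial state:*

*(a) $\mathrm E[\mathrm{OPT}]\le V$;*

*(b) every online algorithm has expected cost $\Omega(\tau\ln|A|\ln^2T)\,V$, even if it sees $\ell_t$ before acting in round $t$.*

By averaging, every online algorithm pays $\Omega(\tau\ln|A|\ln^2T)(\mathrm{OPT}+\tau\ln T)$ on some fixed sequence. So the ratio in Theorem 5.1(a) is optimal. Now take $T=D$ and concatenate independent copies of the sequence. This shows that the ratio in Theorem 5.1(b) is optimal over MDPs of diameter at most $D$, whatever additive constant is allowed.

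*Proof.* The notation in this proof is independent of §§3–5. Set
$$K=\lfloor\tfrac1{14}\log_4T\rfloor,\quad m=\lceil\tau K\ln|A|\rceil,\quad N=4^Km^2,\quad n_1=\lceil\log_2N\rceil,\quad n_2=\Big\lceil\frac{2m}{\ln|A|}\Big\rceil,$$
and let $\gamma=e^{-1/\tau}$ and $\sigma=\gamma^{n_1+n_2+1}$. Note that $n_2\le2\tau K+4$. For large $T_0$,
$$N^7\le T,\qquad\max\{\tau,K\}\le\tfrac32m,\qquad\tau\le\frac1{1-\gamma}\le2\tau,\qquad\frac1\sigma\le e^6N^3.\tag{10}$$
For $0\le k<K$ let $p_k=p4^{-k}$, where $p\in(3/4,1]$ makes these numbers sum to one.

*The MDP.* Every action returns to a *root* state with probability $1-\gamma$, and otherwise moves forward as follows.

- From the root, the first $n_1$ actions choose a path in a complete $|A|$-ary tree. The endpoints of these paths are numbered $j=1,2,\dots$ and called *generations*.
- From generation $j$, any action moves to a state $(j,k)$, where $k$ is drawn with probability $p_k$.
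- From $(j,k)$, the next $n_2$ actions choose a path in another complete $|A|$-ary tree. We call the endpoints of these paths *leaves*.
- From a leaf, any action moves to a sink state, and from the sink it moves to the sink again.

All transition laws put mass $1-\gamma$ on the root, so (1) holds for every policy. An *attempt* is a run of actions that begins at the root and lasts until the next return to it. An attempt aimed at a given state reaches it with probability at least $\gamma\sigma p_{K-1}$. By (10), the diameter is $O(N^5)$, which is at most $T$.

*The costs.* Divide time into $N$ *epochs* of $\lfloor T/N\rfloor\ge N^6$ rounds each, and give any remaining rounds zero cost. Each leaf draws an independent exponential variable $\xi$ with mean one. A leaf below $(j,k)$ is *free* in epoch $j+i$ if
$$0\le i<4^km^2\qquad\text{and}\qquad\sqrt i\le2^k\xi.$$
Waiting costs 0 at a free leaf and 1 at every other state.

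*The offline strategy.* A leaf below $(j,k)$ with $\xi\ge m$ is free for $4^km^2$ consecutive epochs. Each state $(j,k)$ has at least $e^{2m}$ leaves below it. The probability that some $(j,k)$ with $j\le N$ has no such leaf is at most $NK\exp(-e^m)\le1/T$, since $e^m\ge2^K$. This event contributes at most 1 to $\mathrm E[\mathrm{OPT}]$.

Outside this event, the strategy performs a search at the start of the first epoch, and again whenever its leaf expires. A search at the start of epoch $j$ makes attempts that steer to generation $j$ and then to a leaf with $\xi\ge m$, until one succeeds.

A search takes $1/\sigma$ attempts in expectation, and it enters the root no more often than it makes attempts. It therefore takes at most $1/(\sigma(1-\gamma))$ actions in expectation. The lifetimes of the leaves found are independent and identically distributed. They are at most $N/4$ and have mean $\sum_kp_k4^km^2=pKm^2$. By Wald's identity, the expected number of searches is at most $5N/(4pKm^2)$. Hence
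$$\mathrm E[\mathrm{OPT}]\le V:=\frac{2N}{p\sigma(1-\gamma)Km^2},$$
and $V\ge2\tau4^K/K\ge\tau\ln T$.

*Online algorithms.* At the start of each epoch, tell the algorithm which leaves are free in it. Suppose that a leaf below $(j,k)$ is free in epoch $j+i$. Given everything the algorithm has seen, $\xi-2^{-k}\sqrt i$ is exponential with mean one. The number of free epochs remaining for this leaf, including the current one, is at most $4^k\xi^2-i+1$. Its conditional mean is therefore at most
$$r_k(i)=2^{k+1}\sqrt i+3\cdot4^k.$$
Set $r_k(i)=0$ unless $0\le i<4^km^2$. For fixed $i$, the numbers $2^{-k}\sqrt i$ with $r_k(i)>0$ form a geometric sequence bounded by $m$. So
$$\sum_kp_kr_k(i)\le p(4m+3K)\le9pm.\tag{11}$$

Call an epoch *covered* if the algorithm waits at a free leaf in at least one of its rounds. Suppose first that all epochs are covered with probability at least $1/2$.

Consider an attempt that draws $k$ in epoch $e$ and first waits at a free leaf in epoch $e'$. If $e'\le e+1$, credit it with the number of free epochs of that leaf from $e'$ onward. Give all other attempts no credit. An attempt reaches a leaf with probability at most $\sigma$, and both $j$ and $e$ are fixed before $k$ is drawn. Applying (11) to $i=e-j$ and to $i=e+1-j$ shows that each attempt has conditional expected credit at most $18p\sigma m$.

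When all epochs are covered, $e'>e+1$ is impossible, since epoch $e+1$ would be uncovered. The part of the run before the first attempt visits at most one leaf, and so covers at most $N/4$ epochs. The total credit is then at least $3N/4$. Hence the expected number of attempts is at least $N/(48p\sigma m)$, which is at least 2.

Every attempt after the first requires a return to the root, and each action returns there with probability $1-\gamma$. The expected number of actions is therefore at least
$$\frac{N}{96\,p\sigma(1-\gamma)m}=\frac{Km}{192}\,V.\tag{12}$$

In the remaining case, some epoch is uncovered with probability at least $1/2$. The expected waiting cost is then at least $N^6/2$, which exceeds (12) by (10). Since $Km\ge\tau K^2\ln|A|$ and $K=\Omega(\ln T)$, the theorem follows. □

## 7. Conclusions and open problems.

When actions mix and the agent may wait, it can compete with a strategy that knows all future costs, and the number of states plays no role. The optimal ratio is linear in the mixing time, logarithmic in the number of actions, and quadratic in the logarithm of the horizon or the diameter.

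Several questions remain. We have not shown that the dependence on $\delta$ in Theorem 5.1 is optimal. The diameter can be exponential in $|S|$, and we do not know whether a ratio polynomial in $\tau$ and $\ln(|S||A|)$ holds in communicating MDPs over unbounded horizons. Finally, it would be valuable to find a single theorem, allowing widely different action prices, that contains both our bound and the polylogarithmic bound for metrical task systems.
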